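\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of Posterior Contraction for\\ Bayesian Univariate-Guided Sparse Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under testing and sieve conditions, Das (2026) showed that the posterior of a marginally guided regularized horseshoe prior contracts at the rate $\sqrt{s_0\log p/n}$ around an $s_0$-sparse regression vector. We give a one-page proof. Averaging over the signs of Gaussian coordinates bounds the marginal likelihood below, for every response vector, by a product of one-dimensional expectations. Contraction then follows from Bayes' formula. The proof needs no small-ball estimate, Kullback--Leibler neighborhood or exceptional event, and the operator-norm assumption on the design can be dropped. Prior concentration, on which the usual argument is built, becomes a by-product.
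\end{abstract}

\section{Introduction}

Regression problems in genomics often have far more predictors than observations, and only a few of the predictors matter. Global--local priors such as the horseshoe \citep{CPS} and its regularized version \citep{PV} are designed for this situation. \citet{Das} introduced Bayesian Univariate-Guided Sparse Regression (BUGS), in which each local scale of the regularized horseshoe is adjusted by a marginal association score. The main theoretical result of that paper, its Theorem~2, gives posterior contraction at the rate $\sqrt{s_0\log p/n}$ under testing and sieve conditions.

Those conditions control the numerator in Bayes' formula, so the work lies in bounding the denominator. The classical method of \citet{GGV}, adopted by Das, has three stages. One estimates the prior probability of a small Euclidean ball around the truth. One places the ball inside a Kullback--Leibler neighborhood, here by bounding the operator norm of the design. Finally, one shows that the denominator is large outside an event of small probability.

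In this paper we replace all three stages by one deterministic inequality: the true density of the response is everywhere at most $\exp\{O(s_0\log p)\}$ times its marginal density. The proof uses Jensen's inequality and two elementary facts about the half-Cauchy distribution. Section~\ref{sec:prior} describes the prior and earlier work, and Section~\ref{sec:theory} states the results. The entire proof of the contraction theorem is Section~S1.

\section{The Marginally Guided Shrinkage Prior}\label{sec:prior}

\subsection{Model Setup}

Let $X$ be an $n\times p$ design with columns $x_1,\dots,x_p$. As in \citet{Das}, the columns are standardized; we use only that $\|x_j\|_2^2\le n$. The error variance $\sigma_0^2$ is known. We write $P_\beta$ for the distribution $N_n(X\beta,\sigma_0^2I_n)$ and for expectation under it, and $f_\beta$ for its density.

\subsection{Prior hierarchy}

Given a guidance vector $z\in\mathbb R^p$, which Das denotes by $\tilde z^{\,*}$, the coefficients are conditionally independent with
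\begin{equation}\label{eq:prior}
\beta_j\mid\lambda,\tau,c,\eta\sim N(0,\sigma_0^2\kappa_j^2),
\qquad
\frac1{\kappa_j^2}=\frac1{c^2}+\frac1{\tau^2\lambda_j^2e^{\eta z_j}} .
\end{equation}
The remaining parameters are independent, with half-Cauchy, inverse-gamma and half-normal laws
\begin{equation}\label{eq:hier}
\lambda_j\sim C^+(0,1),\quad \tau\sim C^+(0,\tau_0),\quad
c^2\sim\mathrm{IG}(a_c,b_c),\quad \eta\sim N^+(0,\sigma_\eta^2),
\end{equation}
whose hyperparameters are fixed. Let $\Pi$ be the resulting prior on $\beta$; the conditioning on $z$ is suppressed. The marginal density and the posterior are
\[
\bar f(y)=\int f_\beta(y)\,d\Pi(\beta),
\qquad
\Pi(V\mid y)=\frac1{\bar f(y)}\int_V f_\beta(y)\,d\Pi(\beta).
\]

\subsection{Relation to prior concentration and regret bounds}

The closest predecessor of Das's prior concentration theorem is the horseshoe small-ball estimate of \citet[Lemma~6.1 of the arXiv version]{CBM}. Its proof divides the radius among the coordinates and integrates Gaussian tail and interval probabilities against the local scales. \citet{SL} obtain contraction for product shrinkage priors with a deterministic, suitably small global scale. Their theorem assumes no tests, but concerns a different prior.

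The ideas used here also have precedents. Lower bounds on the marginal likelihood that hold for every response are known in online learning as regret bounds. Our inequality \eqref{eq:product} is a diagonal form of the bounds for Gaussian priors of \citet{KN} and \citet{KSF}, and \citet{HT} treat several hierarchical priors. We derive it by the translation and symmetry argument that \citet[Lemma~2]{CSV} use for spike-and-slab priors. That heavy-tailed product priors give sparsity bounds under column normalization alone is known from \citet{DT} and \citet{Ger}. The final testing step goes back to \citet{Sch}; \citet{Kle} formulates it through comparison with prior predictive distributions. Our contribution is to integrate the Gaussian bound over the hierarchy \eqref{eq:hier} and use the result in place of prior concentration. None of these papers is needed to check the proof.

\section{Theoretical Properties}\label{sec:theory}

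As in \citet{Das}, the guidance is either nonrandom or computed from auxiliary data independent of $y$ given $X$. In the second case the assumptions are understood conditionally on those data, uniformly over their admissible values.

\subsection{Properties of the full posterior}

Let $S_0$ be the support of the true vector $\beta_0$, and put
\[
s_0=|S_0|,\qquad \epsilon_n^2=\frac{s_0\log p}{n},\qquad
\gamma=\limsup_{n\to\infty}\frac{\log n}{\log p},\qquad
C_*=2+\frac{3\gamma}2 .
\]
We keep Das's labels for the assumptions that we use.
\begin{itemize}
\item[(A1)] $s_0\log p\to\infty$ and $s_0\log p=o(n)$.
\item[(A3)] $y\sim P_{\beta_0}$.
\item[(A4)] $\max_j|z_j|\le C_z$.
\item[(A5)] $\max_j|\beta_{0j}|\le B$.
\item[(A9)] Dimension growth: $\gamma<\infty$.
\item[(A10)] Tests and sieve: for a sufficiently large $M$ there are tests $\phi_n:\mathbb R^n\to[0,1]$ with $P_{\beta_0}\phi_n\to0$ and measurable sets $\mathcal F_n\subseteq\mathbb R^p$ such that
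\[
\Pi(\mathcal F_n^c)\le e^{-C_Fn\epsilon_n^2},
\qquad
\sup_{\beta\in\mathcal F_n:\ \|\beta-\beta_0\|_2\ge M\epsilon_n}P_\beta(1-\phi_n)\le e^{-c_T(M)n\epsilon_n^2},
\]
where $\min\{c_T(M),C_F\}>C_*$.
\end{itemize}
The hyperprior condition (A6) is supplied by \eqref{eq:hier}. Given (A10), we need neither the restricted eigenvalue condition (A2) nor the operator-norm condition (A11), $\|X\|_{\rm op}=O(\sqrt n)$.

The main text of \citet{Das} describes (A9) and (A10) in words, and refers to a supplement, which we have not seen, for the formulas and proofs. We have written (A10) in the form displayed in that paper's (B4), Lemma~1 and Theorem~3. Proposition~\ref{prop:sharp} below shows that our growth condition and the threshold $C_*$ ask no more than the classical method does. When $p\ge n$, (A9) is automatic and $C_*\le7/2$, which is below the sieve exponent $C+4$ of \citet[Theorem~2.1]{GGV}.

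We begin with the inequality on which the proof rests.

\begin{lemma}[Pointwise denominator bound]\label{lem:dom}
Assume (A4) and (A5), let $n\ge1$, and let $X$ be any matrix, with any number of rows, whose $p$ columns satisfy $\|x_j\|_2^2\le n$. Then
\[
f_{\beta_0}(y)\le R\,\bar f(y)\quad\text{for every }y,
\qquad R=Kp\sqrt n\,(Kpn)^{s_0},
\]
where $K\ge1$ depends only on $C_z$, the hyperparameters and an upper bound for $B/\sigma_0$.
\end{lemma}

Under (A1) we have $p\to\infty$ and eventually $s_0\ge1$. Hence (A9) gives
\begin{equation}\label{eq:logR}
\log R\le s_0\bigl(2\log K+2\log p+\tfrac32\log n\bigr)\le(C_*+o(1))\,n\epsilon_n^2 .
\end{equation}
Theorems~1 and~2 of \citet{Das} follow from the lemma independently of each other.

\begin{theorem}[Prior concentration]\label{thm:mass}
Assume (A1), (A4), (A5) and (A9), and let $C_1>C_*$. If $C$ is a sufficiently large constant, then for all large $n$,
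\begin{equation}\label{eq:mass}
\Pi(\|\beta-\beta_0\|_2\le C\epsilon_n)\ge\exp(-C_1s_0\log p).
\end{equation}
The same is true when the variance $\sigma_0^2$ in \eqref{eq:prior} is replaced by an independent inverse-gamma variable.
\end{theorem}

\begin{theorem}[Posterior contraction]\label{thm:main}
Assume (A1), (A3)--(A5), (A9) and (A10). With $M$ as in (A10),
\[
\Pi(\|\beta-\beta_0\|_2\ge M\epsilon_n\mid y)\longrightarrow0
\]
in mean, and therefore in probability, under $P_{\beta_0}$.
\end{theorem}

We next check that the shorter argument does not pay for its brevity with worse constants. For standardized designs (A11) forces $p=O(n)$, so this is the regime in which to compare.

\begin{proposition}[Sharpness of the exponent]\label{prop:sharp}
Let $p\to\infty$ with $p=O(n)$, let $z=0$, and let $\beta_0=(B,0,\dots,0)^\top$ with $B>0$. If \eqref{eq:mass} holds for some constants $C,C_1$ and all large $n$, then $\gamma<\infty$ and $C_1\ge C_*$.
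\end{proposition}

In this regime, therefore, every condition on $(n,p)$ that yields prior concentration implies our (A9). Moreover, every exponent $C_1$ that is valid for all truths and guidance vectors allowed by (A1), (A4) and (A5) is at least $C_*$. The classical method requires testing and sieve exponents larger than $C_1$, and such exponents satisfy our (A10).

\subsection{Active-set posterior}

This subsection is not needed for Theorem~\ref{thm:main}. For $A\subseteq\{1,\dots,p\}$, let $\Pi_A$ be the prior that follows \eqref{eq:prior}--\eqref{eq:hier} on $A$ and sets the other coefficients to zero. Given a sequence $m_n$, call $A$ \emph{admissible} if $S_0\subseteq A$ and $|A|\le m_n$, and put $\bar\epsilon_n^2=s_0\log m_n/n$. Let the active set $A_n$ be computed from the auxiliary data and be admissible with probability tending to one, as Das's screening conditions (B1)--(B3) ensure. Condition (B4) provides tests with $P_{\beta_0}\phi_n\to0$ and $P_\beta(1-\phi_n)\le\exp\{-c_T(M)n\bar\epsilon_n^2\}$ whenever $\beta$ is supported in an admissible set and $\|\beta-\beta_0\|_2\ge M\bar\epsilon_n$.

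\begin{theorem}[Contraction of the active posterior]\label{thm:active}
In this setting assume (A3)--(A5), $n\bar\epsilon_n^2\to\infty$, and (B4) with $c_T(M)>C_D$, where one of the following holds.
\begin{itemize}
\item[(i)] $C_D=2+\frac32\limsup_n(\log n/\log m_n)$ is finite.
\item[(ii)] $C_D=C_1+L^2/(2\sigma_0^2)$, where $\|X\|_{\rm op}\le L\sqrt n$ and $\Pi_A(\|\beta-\beta_0\|_2\le\bar\epsilon_n)\ge e^{-C_1n\bar\epsilon_n^2}$ for all large $n$, uniformly over admissible $A$ and $z$.
\end{itemize}
Then $\Pi_{A_n}(\|\beta-\beta_0\|_2\ge M\bar\epsilon_n\mid y)\to0$ in probability.
\end{theorem}

Case (i) is another consequence of Lemma~\ref{lem:dom}. Case (ii) is Theorem~3 of \citet{Das}, in which prior concentration is itself a hypothesis. We include its classical proof for completeness and claim no novelty for it.

\section{Discussion}

The simplification comes from integrating the likelihood against a conditionally Gaussian prior, instead of integrating the indicator of a ball. Averaging over signs removes both the noise and the correlations between predictors, which is why no exceptional event and no operator norm appear.

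Theorem~\ref{thm:main}, like the original, is conditional on (A10). Dropping (A11) removes the explicit restriction $p=O(n)$, but (A10) is a substantive requirement on the prior and the design, and we do not verify it. Also, Lemma~\ref{lem:dom} holds for all $y$ and all $z$ satisfying (A4) simultaneously, so it covers guidance computed from $y$ itself. The testing step needs a prior that does not depend on $y$, so contraction with same-sample guidance does not follow.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section*{S1\quad Proof of the contraction theorem}

For $\lambda\sim C^+(0,1)$, partial fractions and the concavity of $\arctan$ give, for $u>0$,
\begin{equation}\label{eq:cauchy}
\E\frac1{1+u^2\lambda^2}=\frac1{1+u},
\qquad
\Pr(\lambda\ge1/u)=\frac2\pi\arctan u\ge\frac{\min(1,u)}2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:dom}]
Dividing $y$, $\beta$, $\beta_0$ and $B$ by $\sigma_0$, we may take $\sigma_0=1$.

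\emph{Integrating the coefficients.} Fix $\kappa=(\kappa_j)$, and let $h$ have independent $N(0,\kappa_j^2)$ coordinates. The change of variable $\beta=\beta_0+h$ gives
\[
\E\Bigl[\frac{f_\beta(y)}{f_{\beta_0}(y)}\Bigm|\kappa\Bigr]
=\exp\Bigl(-\sum_j\frac{\beta_{0j}^2}{2\kappa_j^2}\Bigr)\,
\E\exp\bigl(v^\top h-\tfrac12\|Xh\|_2^2\bigr),
\]
where $v_j=x_j^\top(y-X\beta_0)-\beta_{0j}/\kappa_j^2$. Given $|h_1|,\dots,|h_p|$, the signs of the $h_j$ are independent and uniform. The average of the last exponent over these signs is $-\frac12\sum_j\|x_j\|_2^2h_j^2\ge-\frac n2\sum_jh_j^2$. Since $\E e^{-nh_j^2/2}=(1+n\kappa_j^2)^{-1/2}$, Jensen's inequality over the signs yields
\begin{equation}\label{eq:product}
\E\Bigl[\frac{f_\beta(y)}{f_{\beta_0}(y)}\Bigm|\kappa\Bigr]\ge\prod_{j=1}^pW_j,
\qquad
W_j=\frac{\exp\{-\beta_{0j}^2/(2\kappa_j^2)\}}{(1+n\kappa_j^2)^{1/2}} .
\end{equation}

\emph{Integrating the scales.} Put $t=1/(p\sqrt n)\le1$. The density of $\tau$ is bounded below on $[0,3]$, so the event
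\[
G=\{2t\le\tau\le3t,\ \ 1\le c\le2,\ \ \eta C_z\le1\}
\]
has probability at least $at$ for a constant $a>0$. Condition on $(\tau,c,\eta)\in G$. Then $t\le\tau e^{\eta z_j/2}\le5t$ for every $j$, and the $W_j$ are independent.

If $j\notin S_0$, then $n\kappa_j^2\le(5/p)^2\lambda_j^2$, so \eqref{eq:cauchy} gives
\[
\E W_j\ge\E\frac1{1+(5/p)^2\lambda_j^2}=\frac1{1+5/p}\ge e^{-5/p}.
\]
If $j\in S_0$, the event $\lambda_j\ge1/t$ has probability at least $t/2$, and on it $1/4\le\kappa_j^{-2}\le2$ by \eqref{eq:prior}. Hence
\[
\E W_j\ge\frac t2\cdot\frac{e^{-B^2}}{\sqrt{5n}}\ge\frac{e^{-B^2}}{5pn}.
\]
Multiplying these bounds and integrating over $G$,
\[
\frac{\bar f(y)}{f_{\beta_0}(y)}\ge\frac{ae^{-5}}{p\sqrt n}\Bigl(\frac{e^{-B^2}}{5pn}\Bigr)^{s_0}.
\]
Take $K=\max\{e^5/a,\,5e^{B^2}\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $V=\{\beta:\|\beta-\beta_0\|_2\ge M\epsilon_n\}$. By Bayes' formula and Lemma~\ref{lem:dom}, $f_{\beta_0}(y)\,\Pi(V\mid y)\le R\int_Vf_\beta(y)\,d\Pi(\beta)$. Multiply by $1-\phi_n(y)$ and integrate over $y$. As $\Pi(V\mid y)\le1$, this gives
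\begin{equation}\label{eq:test}
P_{\beta_0}\Pi(V\mid y)\le P_{\beta_0}\phi_n+R\int_VP_\beta(1-\phi_n)\,d\Pi(\beta).
\end{equation}
By (A10) the integral is at most $e^{-c_T(M)n\epsilon_n^2}+e^{-C_Fn\epsilon_n^2}$, so the right side tends to zero by \eqref{eq:logR}. For auxiliary guidance, apply this bound conditionally on the auxiliary data and average; $R$ does not depend on $z$.
\end{proof}

\section*{S2\quad Proofs of the complementary results}

\begin{proof}[Proof of Theorem~\ref{thm:mass}]
Apply Lemma~\ref{lem:dom} with the matrix $\sqrt n\,I_p$ and $y=\sqrt n\,\beta_0$:
\[
\frac1R\le\int e^{-n\|\beta-\beta_0\|_2^2/(2\sigma_0^2)}\,d\Pi(\beta)
\le\Pi(\|\beta-\beta_0\|_2\le C\epsilon_n)+e^{-C^2n\epsilon_n^2/(2\sigma_0^2)} .
\]
By \eqref{eq:logR}, $e^{-C_1n\epsilon_n^2}=o(1/R)$. So if $C^2\ge2\sigma_0^2C_1$, the ball eventually has mass at least $1/(2R)$, which proves \eqref{eq:mass}. For $C^2\ge4C_1$ this bound is uniform over variances in $[1,2]$. An inverse-gamma prior on the variance therefore costs only a constant factor in $1/(2R)$, and \eqref{eq:mass} still follows.
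\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Put $r=C\sqrt{\log p/n}$, take $n$ so large that $r\le\min(1,B/2)$, and write $\lesssim$ for inequality up to a constant. Since $c^{-2}$ has a gamma distribution, $\Pr(c<r)\le r^8\,\E c^{-8}\lesssim r^3/p^2$, where we used $p=O(n)$.

Now condition on $\tau$ and on $c\ge r$, which makes the coefficients independent. For $j\ge2$, the event $\lambda_j\ge r/\tau$ implies $\kappa_j^2\ge r^2/2$. By \eqref{eq:cauchy}, $\Pr(|\beta_j|>r)\ge b\min(1,\tau/r)$ for a constant $b>0$. On $[B/2,\infty)$ the $N(0,\sigma_0^2\kappa_1^2)$ density is
\[
\lesssim\min(1,\kappa_1^2)\le\frac{2\tau^2\lambda_1^2}{1+\tau^2\lambda_1^2},
\]
so \eqref{eq:cauchy} also gives $\Pr(|\beta_1-B|\le r)\lesssim r\tau$. Integrating separately over $\tau\le r$ and $\tau>r$,
\[
\Pi(\|\beta-\beta_0\|_2\le r)
\lesssim\frac{r^3}{p^2}+r\int_0^r\tau e^{-b(p-1)\tau/r}\,d\tau+e^{-b(p-1)}
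\lesssim\frac{r^3}{p^2}+e^{-b(p-1)} .
\]
The last term is $o(p^{-C_1})$, so \eqref{eq:mass} forces $p^{-C_1}\lesssim(\log p)^{3/2}n^{-3/2}p^{-2}$. Taking logarithms gives $C_1\ge2+\frac32\log n/\log p-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:active}]
Condition on the auxiliary data and suppose that $A=A_n$ is admissible. All bounds below are uniform in $A$ and $z$. Let $\bar f_A$ be the marginal density under $\Pi_A$, fix $0<\delta<c_T(M)-C_D$, and now put $R=\exp\{(C_D+\delta)n\bar\epsilon_n^2\}$ and $H=\{y:f_{\beta_0}(y)>R\bar f_A(y)\}$. The derivation of \eqref{eq:test} applies to the test $\max(\phi_n,\mathbf 1_H)$ and gives
\[
P_{\beta_0}\Pi_A(\|\beta-\beta_0\|_2\ge M\bar\epsilon_n\mid y)
\le P_{\beta_0}\phi_n+P_{\beta_0}(H)+Re^{-c_T(M)n\bar\epsilon_n^2}.
\]
It remains to show that $P_{\beta_0}(H)\to0$.

In case (i), $m_n\to\infty$. Apply Lemma~\ref{lem:dom} to the columns in $A$, and \eqref{eq:logR} with $m_n$ in place of $p$. This shows that $H$ is empty for large $n$.

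In case (ii), let $w$ be the mean of $\beta-\beta_0$ under $\Pi_A$ conditioned on $\|\beta-\beta_0\|_2\le\bar\epsilon_n$. Jensen's inequality on this ball gives
\[
\log\frac{\bar f_A(y)}{f_{\beta_0}(y)}\ge-C_Dn\bar\epsilon_n^2+\frac{(y-X\beta_0)^\top Xw}{\sigma_0^2}.
\]
The last term has mean zero and variance at most $L^2n\bar\epsilon_n^2/\sigma_0^2$. By Chebyshev's inequality, $P_{\beta_0}(H)\le L^2/(\sigma_0^2\delta^2n\bar\epsilon_n^2)\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Carvalho et~al.(2010)]{CPS}
C.~Carvalho, N.~Polson, and J.~Scott. The horseshoe estimator for sparse signals. \emph{Biometrika}, 97:465--480, 2010.

\bibitem[Castillo et~al.(2015)]{CSV}
I.~Castillo, J.~Schmidt-Hieber, and A.~van der Vaart. Bayesian linear regression with sparse priors. \emph{The Annals of Statistics}, 43:1986--2018, 2015. arXiv:1403.0735.

\bibitem[Chakraborty et~al.(2020)]{CBM}
A.~Chakraborty, A.~Bhattacharya, and B.~Mallick. Bayesian sparse multiple regression for simultaneous rank reduction and variable selection. \emph{Biometrika}, 107:205--221, 2020. arXiv:1612.00877.

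\bibitem[Dalalyan and Tsybakov(2008)]{DT}
A.~Dalalyan and A.~Tsybakov. Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. \emph{Machine Learning}, 72:39--61, 2008. arXiv:0803.2839.

\bibitem[Das(2026)]{Das}
P.~Das. Bayesian univariate-guided sparse regression for ultra-high-dimensional data. arXiv:2604.04964, 2026.

\bibitem[Gerchinovitz(2013)]{Ger}
S.~Gerchinovitz. Sparsity regret bounds for individual sequences in online linear regression. \emph{Journal of Machine Learning Research}, 14:729--769, 2013. arXiv:1101.1057.

\bibitem[Ghosal et~al.(2000)]{GGV}
S.~Ghosal, J.~K. Ghosh, and A.~van der Vaart. Convergence rates of posterior distributions. \emph{The Annals of Statistics}, 28:500--531, 2000.

\bibitem[Huggins and Tenenbaum(2015)]{HT}
J.~Huggins and J.~Tenenbaum. Risk and regret of hierarchical Bayesian learners. In \emph{International Conference on Machine Learning}, 2015. arXiv:1505.04984.

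\bibitem[Kakade and Ng(2004)]{KN}
S.~Kakade and A.~Ng. Online bounds for Bayesian algorithms. In \emph{Advances in Neural Information Processing Systems 17}, 2004.

\bibitem[Kakade et~al.(2005)]{KSF}
S.~Kakade, M.~Seeger, and D.~Foster. Worst-case bounds for Gaussian process models. In \emph{Advances in Neural Information Processing Systems 18}, 2005.

\bibitem[Kleijn(2016)]{Kle}
B.~Kleijn. On the frequentist validity of Bayesian limits. arXiv:1611.08444, 2016.

\bibitem[Piironen and Vehtari(2017)]{PV}
J.~Piironen and A.~Vehtari. Sparsity information and regularization in the horseshoe and other shrinkage priors. \emph{Electronic Journal of Statistics}, 11:5018--5051, 2017.

\bibitem[Schwartz(1965)]{Sch}
L.~Schwartz. On Bayes procedures. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, 4:10--26, 1965.

\bibitem[Song and Liang(2017)]{SL}
Q.~Song and F.~Liang. Nearly optimal Bayesian shrinkage for high dimensional regression. arXiv:1712.08964, 2017.

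\end{thebibliography}

\end{document}
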